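# OVERLAPPED GROUP ITERATION FOR SYSTEMS WITH A BANDED MULTILEVEL TOEPLITZ INVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The overlapped group (OG) method of Bioucas-Dias solves a one-dimensional positive definite system with banded inverse in one sweep. We study what remains of this property on $d$-dimensional lattices, when the inverse of the $N\times N$ system matrix is multilevel Toeplitz with a nonnegative symbol $p$. We first characterize the symbols for which windows of fixed width, visited in random order, halve the error in $O(N)$ updates. For the other symbols no order does so. We then consider symbols of bandwidth $B$, with no restriction on their zeros, and prove three results. (1) For $d=2$, randomly ordered windows of width $2B+1$ need $O(N)$ updates, with a constant depending on $p$. (2) On a cube in any dimension, randomly ordered windows of width $B+1$ need $O(N^2)$ updates, with a constant depending only on $d$, whatever the condition number. (3) For $d=3$, an explicit symbol of bandwidth six requires at least $c(n/D)^{3+2/11}$ updates on a cube of side $n$, for every schedule of groups of width at most $D$. The proofs use adjoint curves, the Ohsawa–Takegoshi extension theorem, and a sign obstruction on the coordinate planes.

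## 1 Introduction

Consider a symmetric positive definite (SPD) system

$$Ax=b, \tag{1}$$

whose $N$ unknowns are attached to the sites of a finite set $\Omega\subset\mathbb Z^d$, and whose inverse is shift invariant:

$$A^{-1}=T_\Omega=\Big[\int p(\theta)\,e^{i(y-y')\cdot\theta}\,d\mu(\theta)\Big]_{y,y'\in\Omega}. \tag{2}$$

Here $\mu$ is the normalized Lebesgue measure on the torus $[-\pi,\pi]^d$. Throughout, the *symbol* $p$ is even, integrable, and positive almost everywhere. It has *bandwidth* $B$ if it is a trigonometric polynomial of degree at most $B$ in each variable. In that case $A$ is the Green matrix of a constant coefficient difference operator, or the covariance of a homogeneous Gauss–Markov field with zero boundary values.

We are interested in symbols with zeros. On the cube $Q_n=\{1,\dots,n\}^d$, the condition number of $A$ can then grow like an arbitrarily high power of $n$ as $B$ increases.

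### 1.1 Direct Methods

The OG method [1] solves, one after another, the subsystems attached to overlapping groups of unknowns. For $d=1$ it is a direct method: by [1, Theorem 2], one pass of a sliding window of width $B+1$ gives the exact solution. That paper suggests that its reasoning extends to two dimensions, and leaves open how to choose the groups for a given matrix.

One-dimensional problems are special, because the Fejér–Riesz theorem writes $p$ as the squared modulus of a polynomial of degree $B$. In two variables even a sum of such squares may not suffice [2]. Scheiderer proved that every nonnegative trigonometric polynomial in two variables is a sum of squares [3], that the degrees of the squares cannot be bounded in terms of $B$ [4], and that the representation can fail in three variables [5].

### 1.2 Iterative Methods

The OG method is a multiplicative Schwarz method. The abstract theory of such methods, in cyclic [6] or random order [7], reduces convergence to the stability of a decomposition into local subspaces. Stability must then be established for each class of matrices.

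Schwarz iterations for dense kernel matrices were developed in [8], and sparse inverse factors for Green functions of elliptic operators are analyzed in [9]. Local semidefinite splittings of finite element matrices are the starting point of [10]. Symbols have been used to describe the eigenvalue distribution of Schwarz preconditioned matrices [11] and the smoothing effect of overlapping windows [12]. To our knowledge, no earlier result decides whether windows of fixed width converge at a rate independent of $N$ for the class (2), in which ellipticity may fail and no local splitting is given.

### 1.3 Rationale of the Analysis

A window detects the residual through the short filters $v$ that fit inside it. On a large lattice, the filters that matter are those with $\int|\hat v|^2/p\,d\mu<\infty$. The rate is uniform in $N$ exactly when the squared responses of these filters dominate $p$. This condition is weaker than being a sum of squares, and it admits degree bounds that exact representations do not.

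For banded symbols, we obtain the following numbers of updates to halve the error on $Q_n$. The upper bounds hold in mean square for random order. The lower bound holds for every order.

| Dimension | Symbols | Window width $D$ | Updates |
|---|---|---|---|
| $2$ | all of bandwidth $B$ | $2B+1$ | at most $C_pN$ |
| any $d$ | all of bandwidth $B$ | $B<D\le n$ | at most $C_d\,(n/(D-B))^{2d}$ |
| $3$ | one of bandwidth $6$ | $D\le n$ | at least $c\,(n/D)^{3+2/11}$ |

Section 2 describes the method on a lattice. Section 3 discusses schedules and cost. Section 4 states the convergence theorems, Section 5 gives examples, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Overlapped Group Method on a Lattice

**Definition 1** *Let $W=\{0,\dots,D-1\}^d$. The* windows *of width $D$ are the nonempty sets $S_k=(k+W)\cap\Omega$, indexed by $k\in\mathbb Z^d$. Their number is denoted by $m$. A group has* width at most $D$ *if it is contained in a window.*

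We have $m\le D^dN$ in general, and $m=(n+D-1)^d$ on $Q_n$.

Let $e$ be the current error and $\|e\|^2=e^*Ae$ its energy. Complex vectors are allowed in the analysis. Solving the equations of a group $S$ for its own unknowns replaces $e$ by $(I-P_S)e$, where $P_S$ is the $A$-orthogonal projector onto the vectors supported in $S$. We call this an *update*, and write $P_k$ for $P_{S_k}$.

For a finitely supported sequence $w$, put

$$\hat w(\theta)=\sum_y w_ye^{-iy\cdot\theta},\qquad E(w)=\int p\,|\hat w|^2d\mu .$$

Let $r=Ae$ be the residual, extended by zero outside $\Omega$. The inverse of the principal submatrix $A[S|S]$ is the Schur complement of $T_\Omega$ onto $S$. Therefore

$$\|e\|^2=E(r),\qquad \|P_Se\|^2=\min\{E(w):\ \operatorname{supp}w\subset\Omega,\ w=r\text{ on }S\}. \tag{3}$$

**Definition 2** *The* gap *$\lambda(\Omega,D)$ is the smallest eigenvalue of $\sum_kP_k$. The* halving time *$\tau(\Omega,D)$ is the least $L$ such that the norm of every real initial error can be halved by some sequence of at most $L$ updates on groups of width at most $D$.*

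The sequence may depend on the error, so lower bounds on $\tau$ also apply to adaptive schedules. Taking the trace shows that $\lambda\le D^d$.

### 2.1 Connection with Sums of Squares

A *sum of squares of width $D$* is a finite sum $s=\sum_l|\hat v_l|^2$, with each $v_l$ supported in $W$.

**Definition 3** *Let $H_D$ be the space of sequences $v$ supported in $W$ for which $\|v\|_{H_D}^2=\int|\hat v|^2/p\,d\mu$ is finite. Put*

$$K_D(\theta)=\max\{|\hat v(\theta)|^2:\ \|v\|_{H_D}\le1\},\qquad \gamma_D=\operatorname*{ess\,inf}_\theta\frac{K_D(\theta)}{p(\theta)}. \tag{4}$$

The space $H_D$ is familiar from the interpolation theory of stationary processes [13]. For any orthonormal basis $\{v_l\}$ of $H_D$ we have $K_D=\sum_l|\hat v_l|^2$. It follows that $\gamma_D>0$ if and only if some sum of squares $s$ of width $D$ satisfies

$$s\ge p\ \text{ a.e.},\qquad \int\frac sp\,d\mu<\infty. \tag{5}$$

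In one direction, take $s=K_D/\gamma_D$. In the other, $s\le K_D\int(s/p)\,d\mu$, so that $\gamma_D\ge(\int (s/p)\,d\mu)^{-1}$.

### 2.2 Connection with Preconditioning

Additive Schwarz preconditioners and factorized sparse approximate inverses have the form $UU^T$. Suppose that each column $u$ of $U$ is supported in a window, and that $T_\Omega\preceq UU^T\preceq\kappa T_\Omega$. Then $|u^Tr|^2\le(u^TAu)\max_k\|P_ke\|^2$ and $\operatorname{tr}(AUU^T)\le\kappa N$. Summing over the columns gives

$$\|e\|^2\le\kappa N\max_k\|P_ke\|^2. \tag{6}$$

Thus an error that every window reduces very little also limits all such preconditioners. Conversely, if $p\le\sum_l|\hat v_l|^2\le\kappa p$, then the real and imaginary parts of the translates of the $v_l$, restricted to $\Omega$, form such a matrix $U$.

## 3 Implementation

An *ordered covering* [1] is a finite list of groups that covers $\Omega$ and is traversed cyclically. Its iteration matrix $M$ is the product of the factors $I-P_S$. The next proposition collects known arguments. For its three parts see, respectively, [7], [14], and [15].

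**Proposition 1** *Write $\lambda=\lambda(\Omega,D)$, and let $e_L$ be the error after $L$ updates.*

1. *If the windows are drawn independently and uniformly, then $\mathbb E\|e_L\|^2\le(1-\lambda/m)^L\|e_0\|^2$. For $N\ge2$, some fixed ordered covering, with repetitions and of length $\lceil3(m/\lambda)\ln N\rceil$, has $\|M\|\le1/N$.*
2. *If each window is visited once, in any order, then $\|M\|^2\le(1+\lambda/m^2)^{-1}$.*
3. *For every nonzero complex vector $e$,*

$$\frac{\|e\|^2}{8\max_k\|P_ke\|^2}\le\tau(\Omega,D)\le\Big\lceil\frac m\lambda\ln4\Big\rceil. \tag{7}$$

**Proof** Averaging $\|(I-P_k)e\|^2=\|e\|^2-\|P_ke\|^2$ over $k$ gives the first estimate and the upper bound in (7). Summing that estimate over an $A$-orthonormal basis gives $\mathbb E\|M\|^2\le Ne^{-\lambda L/m}$, which yields the fixed covering.

For part 2, number the windows in the order visited and put

$$\Delta=\sum_j\|e_j-e_{j-1}\|^2=\|e_0\|^2-\|e_m\|^2.$$

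Since $P_je_j=0$, we have $\|P_je_m\|^2\le\|e_m-e_j\|^2\le m\Delta$. Hence $\lambda\|e_m\|^2\le m^2\Delta$.

For part 3, an update on $S$ gives the orthogonal decomposition

$$e_j-e_0=(I-P_S)(e_{j-1}-e_0)-P_Se_0.$$

Hence $\|e_L-e_0\|^2\le L\max_S\|P_Se_0\|^2$, the maximum being over the groups used. Halving requires $\|e_L-e_0\|\ge\|e_0\|/2$. Take for $e_0$ the real or the imaginary part of $e$, whichever has more energy. **Q.E.D.**

### 3.1 Perturbed Systems

The method reads only entries of $A$, and the estimates do not depend on (2) holding exactly. If $\alpha A\preceq A'\preceq\beta A$, then for a fixed residual both quantities in (3) change by factors in $[1/\beta,1/\alpha]$. The bounds in (7) therefore carry over to $A'$ within a factor $\beta/\alpha$.

Adding a nonnegative diagonal matrix to $T_\Omega$ cannot decrease the gap. Indeed, the minimum in (3) is superadditive in the energy, and each site lies in $D^d\ge\lambda$ windows. So the upper bounds also hold for posterior covariances under pointwise observations with independent noise of varying level, including missing pixels.

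### 3.2 Computational Complexity

If the residual is stored, an update takes $O(D^dN+D^{3d})$ operations. For fixed $D$, a halving time $O(N)$ thus costs as much as a bounded number of dense products with $A$.

## 4 Convergence Analysis

The first result gives the limiting gap exactly. It does not require a banded symbol.

**Theorem 1** *For every symbol $p$ and every $D$,*

$$\inf_\Omega\lambda(\Omega,D)=\lim_{n\to\infty}\lambda(Q_n,D)=\gamma_D.$$

*Moreover, with $1/0=\infty$,*

$$\frac1{8\gamma_D}\le\liminf_{n\to\infty}\frac{\tau(Q_n,D)}{n^d}\le\limsup_{n\to\infty}\frac{\tau(Q_n,D)}{n^d}\le\frac{\ln4}{\gamma_D}.$$

*In particular, $\tau(Q_n,D)=O(N)$ if and only if a sum of squares of width $D$ satisfies (5).*

Together with [3], this shows that every two-dimensional banded symbol admits some successful window. By [4], exact representations give no bound on its width. The next theorem shows that the square containing the stencil is always large enough.

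**Theorem 2** *Let $d=2$ and let $p$ have bandwidth $B$. There are a sum of squares $s$ of width $2B+1$ and a constant $C_p$ such that $p\le s\le C_p\,p$. For every finite $\Omega$ and every $D\ge2B+1$,*

$$\lambda(\Omega,D)\ge(D-2B)^2/C_p .$$

The symbol may vanish to any order, at points or along curves. Near an isolated zero it is a sum of two analytic squares. The classical theory of adjoint curves lets us match these local representations by polynomials of controlled degree. A related degree bound, with denominators, goes back to Hilbert [16].

The constant cannot be made independent of the symbol.

**Proposition 2** *For every $D$, the infimum of $\gamma_D$ over two-dimensional symbols of bandwidth $12$ is zero.*

There is nevertheless a polynomial bound that is independent of the symbol. It holds in every dimension, and already for the width $B+1$ used in [1].

**Theorem 3** *Let $p$ have bandwidth $B$, let $\Omega\subset Q_n$, and let $B<D\le n$. With positive constants depending only on $d$,*

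$$\lambda(\Omega,D)\ge c_d\frac{(D-B)^{2d}}{n^d},\qquad \tau(\Omega,D)\le C_d\Big(\frac n{D-B}\Big)^{2d}. \tag{8}$$

Neither the condition number nor the order of the zeros appears in (8). By part 2 of Proposition 1, the theorem also covers the raster scan: on $Q_n$, windows of width $B+1$ in any cyclic order give $\|M\|\le1-c_d'N^{-3}$.

The proof constructs filters that are square integrable against $1/|p|$ in the complex domain, using the extension theorem of [17] in the manner of Demailly [18]. A contour shift of size $1/n$ then converts this complex estimate into a bound for the finite system.

In three dimensions some polynomial loss is unavoidable. For $\{j,k,l\}=\{1,2,3\}$, put

$$a_j=X_j^2(2X_j-7X_k-7X_l),$$

and define

$$G=a_1^2+a_2^2+a_3^2-2a_1a_2-2a_2a_3-2a_3a_1+10^5X_1^2X_2^2X_3^2. \tag{9}$$

**Theorem 4** *The function*

$$p(\theta)=G\big(\sin^2(\theta_1/2),\sin^2(\theta_2/2),\sin^2(\theta_3/2)\big)$$

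*is a symbol of bandwidth $6$. There is an absolute constant $c>0$ such that, for $1\le D\le n$,*

$$\tau(Q_n,D)\ge c\,(n/D)^{3+2/11}.$$

*Every preconditioner of the form described in Section 2.2 has $\kappa\ge cD^{-3}(n/D)^{2/11}$ on $Q_n$.*

About $(n/D)^3$ windows cover the cube. For this symbol, a bounded number of such passes can halve every error only if $D$ is proportional to $n$.

The obstruction lies on a cubic curve, here the coordinate triangle. In this respect it follows the constructions of Hilbert and Stengle [19], [20]. The symbol is also arranged to vanish to fourth order in one direction across its zero curves. This makes the integral of $1/p$ across those curves diverge like a power rather than a logarithm.

## 5 Examples

The examples are worked out analytically. Write $\sigma(\theta)=\sum_j\sin^2(\theta_j/2)$. For an integer $q\ge0$, the function $\sigma^q$ is a sum of squares of width $q+1$.

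### 5.1 Banded Inverses

**Example 1:** $p=\sigma^B$ with $2B>d$. For $d=B=2$ this is the thin plate prior of image restoration. Taking $s=p$ in (5) gives $\gamma_{B+1}\ge1$, so overlapped windows need $O(N)$ updates.

Compare this with a fixed partition of $Q_n$ into cubes of any fixed width $D$. Let $r$ alternate between $+1$ and $-1$ on the blocks in the middle half of $Q_n$, and vanish elsewhere. Jensen's inequality gives $E(r)\ge cN$. On each block, $r$ agrees with a smooth bump of scale $n$, whose energy is $O(n^{d-2B})$. By (3) and the proof of (7), block Gauss–Seidel needs at least $c'n^{2B}$ updates in any order, where $c'$ depends on $B$, $d$, and $D$. Overlap thus gains a factor of order $n^{2B-d}$.

### 5.2 Decaying Inverses

**Example 2:** $p=\sigma^\alpha$, with $\alpha>0$ not an integer. The inverse is no longer banded. For $d\ge2$, a multiple of $\sigma^{\lfloor\alpha\rfloor}$ satisfies (5). Hence windows of width $\lfloor\alpha\rfloor+1$ still need only $O(N)$ updates.

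For $d=1$, condition (5) requires a filter whose order of vanishing $q$ at the origin satisfies $\alpha-\frac12<q\le\alpha$. If the fractional part of $\alpha$ is at least $\frac12$, no fixed window has halving time $O(N)$. Yet the entries of $A^{-1}$ decay like $|y-y'|^{-2\alpha-1}$. Small entries outside a band, the guide proposed in [1], therefore do not by themselves ensure a uniform rate.

## 6 Concluding Remarks

For the systems (2), condition (5) decides whether windows of fixed width can converge at a rate independent of $N$. For banded symbols it always holds in two dimensions, with windows the size of the stencil, and it can fail for every window in three. In every dimension, windows wider than the bandwidth give a polynomial bound free of the condition number.

Three questions remain open.

1. The $O(N)$ bounds are proved for random order, and the same rate per update for a suitable fixed covering with repetitions. For the raster scan we have only the weaker bound in part 2 of Proposition 1.
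2. Theorem 4 restricts the width of the groups. It does not cover small groups of widely separated sites.
3. For $d=3$ and fixed $D>B$, the worst exponent of $n$ in the halving time, over all banded symbols, lies between $3+2/11$ and $6$. We have not determined it.

## A Appendix

Write $\langle v,w\rangle=\sum_y\bar v_yw_y$. The following lemma is used twice.

**Lemma 1** *Let $H$ be a Hilbert space of sequences supported in $W$. Suppose that*

$$|\langle v(\cdot-k),w\rangle|^2\le\|v\|_H^2\,E(w)$$

*for all $v\in H$, all $k$, and all $w$ supported in $\Omega$. If $\max_{\|v\|_H\le1}|\hat v(\theta)|^2\ge\gamma p(\theta)$ almost everywhere, then $\lambda(\Omega,D)\ge\gamma$.*

**Proof** Let $\{v_l\}$ be an orthonormal basis of $H$. The minimizer in (3) for $S_k$ agrees with $r$ on all of $k+W$, since both vanish outside $\Omega$. Hence $\|P_ke\|^2\ge\sum_l|\langle v_l(\cdot-k),r\rangle|^2$. By Parseval's identity,

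$$\sum_k\|P_ke\|^2\ge\int\sum_l|\hat v_l|^2|\hat r|^2d\mu\ge\gamma E(r).\qquad\textbf{Q.E.D.}$$

### A.1 Proof of Theorem 1

By the Cauchy–Schwarz inequality, $H_D$ satisfies the hypothesis of Lemma 1. Hence $\lambda(\Omega,D)\ge\gamma_D$ for every $\Omega$. Since $m/n^d\to1$ on cubes, (7) gives the upper bound on $\tau$.

For the converse, let $u\in\mathbb C^W$. Define $q_R(u)$ as the least energy of an extension of $u$ supported in $W+[-R,R]^d$. As $R\to\infty$, these quadratic forms decrease to a semidefinite form $q$.

A functional $\langle v,\cdot\rangle$ on $\mathbb C^W$ is bounded with respect to $q^{1/2}$ exactly when it is bounded with respect to $E^{1/2}$ on finitely supported sequences, and the two norms agree. Trigonometric polynomials are dense in $L^2(p\,d\mu)$. By the Riesz representation theorem and uniqueness of Fourier coefficients, boundedness therefore means that $\hat v=pg$ with $g\in L^2(p\,d\mu)$. The squared norm is then $\int|\hat v|^2/p\,d\mu$.

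Consequently $q(u)=\max_{\|v\|_{H_D}\le1}|\langle v,u\rangle|^2$. For the wave $u_\theta(y)=e^{i\theta\cdot y}$, this gives

$$q_R(u_\theta)\downarrow K_D(\theta). \tag{10}$$

Fix $R$, a Lebesgue point $\theta$ of $p$ with $p(\theta)>0$, and a nonzero smooth function $0\le\psi\le1$ with compact support in $(0,1)^d$. Take the residual $r(y)=u_\theta(y)\psi(y/n)$ on $Q_n$.

The function $n^{-d}|\hat r(\theta+\phi)|^2$ is bounded by $Cn^d(1+n|\phi|)^{-2d}$ on the torus, and its mass tends to $\int\psi^2$. Thus

$$n^{-d}E(r)\to p(\theta)\int\psi^2 .$$

For large $n$, every window meeting the support of $r$ is more than $R$ sites away from the complement of $Q_n$. On that window, $r$ equals $\psi(k/n)u_\theta+O(1/n)$. By (3),

$$\|P_ke\|^2\le\psi(k/n)^2q_R(u_\theta)+O(1/n),$$

uniformly in $k$. Summing over $k$, and separately using (7), we obtain

$$\limsup_n\lambda(Q_n,D)\le\frac{q_R(u_\theta)}{p(\theta)},\qquad \liminf_n\frac{\tau(Q_n,D)}{n^d}\ge\frac{p(\theta)\int\psi^2}{8q_R(u_\theta)}.$$

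Let $R\to\infty$ using (10), let $\int\psi^2\to1$, and optimize over $\theta$. **Q.E.D.**

### A.2 Proof of Theorem 2

*Removal of square factors.* Regard $p$ as a Laurent polynomial in $z_j=e^{-i\theta_j}$. Put $f^*(z)=\overline{f(1/\bar z)}$, so that $p^*=p$ and $ff^*=|f|^2$ on the torus.

Let $f$ be an irreducible factor of $p$, with multiplicity $q$. If $f^*$ is not an associate of $f$, it has the same multiplicity, and we select $f^q$ from this pair. Otherwise we select $f^{\lfloor q/2\rfloor}$. Let $h$ be the product of the selected factors. Then

$$p=hh^*p_0,$$

where $p_0$ is squarefree and nonnegative on the torus.

Normalize $h$ to be a polynomial not divisible by $z_1$ or $z_2$, of degree $k_j$ in $z_j$. Let $\beta_j$ be the trigonometric degree of $p_0$ in $\theta_j$. Then $k_j+\beta_j\le B$.

If $p_0$ has no zero on the torus, a multiple of $|h|^2$ is the required $s$. Suppose that it has one. The polynomial $z_1^{\beta_1}z_2^{\beta_2}p_0$ defines a reduced curve $\Gamma$ of bidegree $(2\beta_1,2\beta_2)$ in $Y=\mathbb P^1\times\mathbb P^1$. A zero on the torus is a minimum of $p_0$, and hence a singular point of $\Gamma$. There are therefore finitely many such zeros, and $\beta_1,\beta_2\ge1$.

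*Local factorization.* A nonnegative real analytic germ in two variables is a sum of two squares of such germs [21]. At each zero we can thus write $p_0=g\bar g$ in the local variables $\theta$, where $\bar g$ has the conjugate Taylor coefficients. For real $\theta$,

$$|g|^2=|\bar g|^2=p_0. \tag{11}$$

Since $\Gamma$ is reduced, $g$ and $\bar g$ are coprime. Let $\mathcal I\subset\mathcal O_Y$ be the ideal sheaf equal to $(g,\bar g)$ at each of these points and trivial elsewhere. It has finite colength.

*The degree bound.* Let $\nu:\tilde\Gamma\to\Gamma$ be the normalization. The adjoint ideal $\mathcal A\subset\mathcal O_Y$ is the preimage of the conductor of $\Gamma$. It has finite colength and fits in the exact sequence

$$0\to\omega_Y\to\omega_Y(\Gamma)\otimes\mathcal A\to\nu_*\omega_{\tilde\Gamma}\to0; \tag{12}$$

see [22, Proposition 9.3.48] and [23, Chapter IV].

We have $\mathcal A\subset\mathcal I$. To see this, multiply a conductor element $f$ by the function on $\tilde\Gamma$ that equals one over $\{g=0\}$ and zero over $\{\bar g=0\}$. The product is represented by a germ $u$ on $Y$, with $u\equiv f\pmod g$ and $u\equiv0\pmod{\bar g}$. Thus $f\in(g,\bar g)$.

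Twist (12) by $\mathcal O(1,1)$, recalling that $\omega_Y=\mathcal O(-2,-2)$. The left term becomes $\mathcal O(-1,-1)$, whose first cohomology vanishes. So does that of the right term, by Serre duality, because $\nu^*\mathcal O(1,1)$ has positive degree on every component. Since $\mathcal I/\mathcal A$ has finite support, it follows that

$$H^1\big(Y,\mathcal I(2\beta_1-1,2\beta_2-1)\big)=0.$$

Also,

$$H^2\big(Y,\mathcal I(2\beta_1-2,2\beta_2-2)\big)=H^2\big(Y,\mathcal O(2\beta_1-2,2\beta_2-2)\big)=0.$$

By Mumford's theorem [22, Theorem 1.8.5], a coherent sheaf $\mathcal F$ on $Y$ with $H^j(Y,\mathcal F(-j,-j))=0$ for $j=1,2$ is globally generated. Hence there are polynomials $f_l$, of bidegree at most $(2\beta_1,2\beta_2)$, that generate $\mathcal I$ at every point of the torus.

By (11) and compactness, $\sum_l|f_l|^2$ lies between two positive multiples of $p_0$. Put $\hat v_l=hf_l$. Its degree in $z_j$ is at most $k_j+2\beta_j\le2B$. After scaling, $s=\sum_l|\hat v_l|^2$ satisfies $p\le s\le C_pp$.

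*The gap.* Fix $\theta$ with $p(\theta)>0$ and put $q=D-2B$. The filter defined by

$$\hat v(\phi)=\Big(\sum_l\overline{\hat v_l(\theta)}\,\hat v_l(\phi)\Big)\sum_{y\in\{0,\dots,q-1\}^2}e^{-iy\cdot(\phi-\theta)}$$

is supported in $W$. It satisfies $\hat v(\theta)=s(\theta)q^2$ and $\|v\|_{H_D}^2\le C_ps(\theta)q^2$. Therefore $K_D(\theta)\ge p(\theta)q^2/C_p$, and Theorem 1 completes the proof. **Q.E.D.**

### A.3 Proof of Theorem 3

Constants $C$ in this proof depend only on $d$. Put $\delta=D-B$ and $\Pi(z)=(z_1\cdots z_d)^Bp(z)$. This polynomial has degree at most $2B$ in each variable, and $|\Pi|=p$ on the torus.

We use the Ohsawa–Takegoshi theorem [17] in the following form, obtained by taking $\delta(z_j-\zeta_j)$ as the defining function of a hyperplane. If $\varphi$ is plurisubharmonic on $\mathbb C^j$, then every holomorphic function $f$ on $\{z_j=\zeta_j\}$ with $\int|f|^2e^{-\varphi}<\infty$ has an entire extension $\tilde f$ such that

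$$\int_{\mathbb C^j}\frac{|\tilde f|^2e^{-\varphi}}{(1+\delta^2|z_j-\zeta_j|^2)^2}\,dV\le\frac C{\delta^2}\int_{z_j=\zeta_j}|f|^2e^{-\varphi}\,dV. \tag{13}$$

For $j=1$ the last integral is a point value.

*A polynomial with a prescribed value.* Fix a point $\zeta$ of the torus with $p(\zeta)>0$. Start from the value $1$ at $\zeta$, and apply (13) for $j=1,\dots,d$ with

$$\varphi=\log|\Pi(z_1,\dots,z_j,\zeta_{j+1},\dots,\zeta_d)|+2\sum_{l<j}\log(1+\delta^2|z_l-\zeta_l|^2).$$

We obtain an entire function $f$ with $f(\zeta)=1$ and

$$\int_{\mathbb C^d}\frac{|f|^2\,dV}{|\Pi|\prod_j(1+\delta^2|z_j-\zeta_j|^2)^2}\le\frac C{\delta^{2d}p(\zeta)}. \tag{14}$$

The weight in (14) is at least a positive multiple of $\prod_j(1+|z_j|^2)^{-B-2}$. The latter weight is rotation invariant in each variable, and a monomial is square integrable against it only if all its exponents are at most $B$. Expanding $f$ in its Taylor series shows that it is a polynomial of degree at most $B$ in each variable.

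*Localization.* Let $\mathcal U=\{z:\ |\log|z_j||\le1/n\text{ for all }j\}$. With $q=\lceil\delta/2\rceil$, put

$$\hat v(z)=f(z)\prod_j\Big(\frac1q\sum_{l=0}^{q-1}(z_j/\zeta_j)^l\Big)^2.$$

Its degree in each variable is at most $B+\delta-1=D-1$. Since $q\le n$, each average in parentheses is bounded on $\mathcal U$ by $C(1+\delta|z_j-\zeta_j|)^{-1}$. Thus (14) gives

$$\hat v(\zeta)=1,\qquad J(v):=\int_{\mathcal U}\frac{|\hat v|^2}{|\Pi|}\,dV\le\frac C{\delta^{2d}p(\zeta)}. \tag{15}$$

*The contour shift.* We claim that, for all $v$ supported in $W$ and all $w$ supported in $\Omega$,

$$|\langle v(\cdot-k),w\rangle|^2\le C_1n^dJ(v)E(w), \tag{16}$$

where $C_1$ depends only on $d$. We may assume that $k+W$ meets $\Omega$. Translating the lattice, we may then take $k=0$ and $\operatorname{supp}w\subset[-n,2n]^d$.

The conjugate of $\langle v,w\rangle$ is the constant coefficient of $\hat v\tilde w$, where $\tilde w(z)=\sum_y\bar w_yz^{-y}$. It equals the mean of this product over any torus $|z_j|=e^{t_j}$. Denoting that mean by $\mathcal M_t$, we get

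$$|\langle v,w\rangle|^2\le\mathcal M_t\big(|\hat v|^2/|\Pi|\big)\,\mathcal M_t\big(|\Pi\tilde w^2|\big).$$

All exponents of the Laurent polynomial $\Pi\tilde w^2$ lie in $[-4n,4n]$. In each variable, multiplication by $z_j^{4n}$ makes it a polynomial in $z_j$, and multiplication by $z_j^{-4n}$ makes it a polynomial in $1/z_j$. Circular means of the modulus of a holomorphic function increase with the radius. Therefore

$$\mathcal M_t\big(|\Pi\tilde w^2|\big)\le e^{4n\sum_j|t_j|}\,\mathcal M_0\big(|\Pi\tilde w^2|\big)=e^{4n\sum_j|t_j|}E(w).$$

Averaging over $t\in[-1/n,1/n]^d$ proves (16).

Finally, apply Lemma 1 to the filters with $J(v)<\infty$, using the norm $\|v\|_H^2=C_1n^dJ(v)$. By (15), we may take $\gamma=c_d\delta^{2d}/n^d$. The bound on $\tau$ follows from (7) and $m\le(2n)^d$. **Q.E.D.**

### A.4 Proof of Theorem 4

We begin with the algebraic properties of (9). Put

$$V(X,Y)=(X-Y)(2X-Y)(X-2Y),\qquad F(\xi)=G(\xi_1^2,\xi_2^2,\xi_3^2).$$

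The form $G$ is symmetric, and $G(1,0,0)=4$. Direct expansion gives

$$a_1-a_2=V(X_1,X_2)-7X_3(X_1^2-X_2^2), \tag{17}$$

$$G=(a_1-a_2)^2+X_3^2\big[(2X_3-7X_1-7X_2)(a_3-2a_1-2a_2)+10^5X_1^2X_2^2\big]. \tag{18}$$

In particular, $F$ vanishes on six real lines through the origin in each coordinate plane.

**Lemma 2** *The form $F$ is nonnegative. Every polynomial of degree at most six that vanishes on these eighteen lines vanishes on all three coordinate planes.*

**Proof** By symmetry and homogeneity, assume $1=X_1\ge X_2\ge X_3\ge0$. Then $a_2,a_3\le0$ and $a_1,a_2\ge-12$. If $X_2\le1/7$, then $a_1\ge0$ and

$$G\ge a_1^2-2a_1(a_2+a_3)+(a_2-a_3)^2\ge0.$$

Otherwise the bracket in (18) is at least $-14\cdot48+10^5/49>0$.

For the second assertion, each homogeneous component of the polynomial vanishes on the lines. A component of degree less than six vanishes on each coordinate plane, since it has six zero lines there.

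The component of degree six restricts to a multiple of $V(\xi_1^2,\xi_2^2)$ on $\xi_3=0$. Its coefficients of $\xi_1^6$ and $\xi_2^6$ are therefore opposite. The same holds for the other two pairs of variables. Three pairwise opposite numbers are zero, so all three restrictions vanish. **Q.E.D.**

Thus $p$ is a symbol of bandwidth six. In the rest of the proof, $\lesssim$ hides absolute constants. By (17) and (18),

$$p(\theta)\lesssim|\theta|^{12},\qquad p(\theta)\lesssim\tilde V(\theta_1,\theta_2)^2+\theta_3^4|\theta|^8, \tag{19}$$

where $\tilde V=V(\sin^2(\theta_1/2),\sin^2(\theta_2/2))$. The second bound also holds after permuting the variables.

Since $\tau,\kappa\ge1$, we may assume that $D/n$ is smaller than any prescribed absolute constant. Set

$$\varepsilon=(D/n)^{1/11},\qquad\rho=\varepsilon/D,\qquad L=\sqrt{n/\rho}=D\varepsilon^{-6}=n\varepsilon^5.$$

*The residual.* Fix $\psi$ as in Section A.1, and take $r(y)=e^{i\rho y_1}\psi(y/n)$. Since $G(1,0,0)>0$, we have $p\gtrsim\rho^{12}$ in a ball of radius comparable to $\rho$ about $(\rho,0,0)$. Because $n\rho=\varepsilon^{-10}$ is large, this ball carries at least half of the mass of $|\hat r|^2$. Hence

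$$E(r)\gtrsim n^3\rho^{12}. \tag{20}$$

We will show that every window satisfies

$$\|P_ke\|^2\lesssim D^3\rho^{12}\varepsilon^2. \tag{21}$$

Both assertions of the theorem then follow from (20), (7), and (6).

Only windows meeting the support of $r$ matter. Translate such a window to $W$. The translated domain contains $[-2c_0n,2c_0n]^3$, for a constant $c_0>0$ determined by $\psi$. View the translated $r$ as a smooth function on $\mathbb R^3$ and put $\alpha=r(0)$, so that $|\alpha|\le1$. On $[-2D,2D]^3$,

$$|\partial^\beta(r-\alpha e^{i\rho y_1})|\lesssim\varepsilon^{11}D^{-|\beta|},\qquad|\beta|\le6. \tag{22}$$

*Imitating the wave with frequencies at which $p$ vanishes.* Let $\mathcal P$ be the space of polynomials of degree at most six, restricted to the union of the coordinate planes. By Lemma 2, averages over segments of the eighteen lines span its dual. Fix finitely many segments whose averages form a basis of the dual.

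Let $\nu_l$ be the image of the uniform probability measure on the $l$-th segment under the map

$$\Phi_\rho(\xi)=\big(2\arcsin(\rho\xi_j/2)\big)_{j=1}^3.$$

Each $\nu_l$ lies on an arc of zeros of $p$ in a coordinate plane, within $O(\rho)$ of the origin. It gives mass $O(t/\rho)$ to any ball of radius $t$.

As $\rho\to0$, the maps $\Phi_\rho/\rho$ tend to the identity, and they preserve the coordinate planes. The rescaled measures therefore still form a basis of the dual of $\mathcal P$, uniformly for small $\rho$. Evaluation at $(1,0,0)$ belongs to this dual. So there are coefficients $|c_l|\lesssim1$ such that $\nu=\sum_lc_l\nu_l$ satisfies

$$\int f\,d\nu=f(\rho,0,0)\qquad\text{whenever }\deg f\le6.$$

Taylor's formula now gives, on $[-2D,2D]^3$,

$$\Big|\partial^\beta\Big(e^{i\rho y_1}-\int e^{i\xi\cdot y}d\nu(\xi)\Big)\Big|\lesssim\varepsilon^7D^{-|\beta|},\qquad|\beta|\le6. \tag{23}$$

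*Energy of the imitation.* Fix a smooth function $\chi$ that equals one on $[-1,1]$ and is supported in $[-2,2]$. If $\nu_l$ lies in the plane $\theta_3=0$, put

$$u(y_1,y_2)=\chi\Big(\frac{y_1}{c_0n}\Big)\chi\Big(\frac{y_2}{c_0n}\Big)\int e^{i\xi\cdot y}d\nu_l(\xi),\qquad g(y_3)=\chi\Big(\frac{y_3}L\Big),\qquad w_l=ug.$$

For the other planes, permute the variables. Since $2D\le L\le c_0n$, each $w_l$ is supported in the domain, and all its cutoffs equal one on $[-2D,2D]^3$.

The transform $\hat u$ is the convolution of $\nu_l$ with a kernel bounded by $Cn^2(1+n|\phi|)^{-20}$ on the two-dimensional torus. The bound on the mass of balls gives $\sup|\hat u|\lesssim n/\rho$. For $\xi$ in the support of $\nu_l$ we have $\tilde V(\xi)=0$, and hence

$$|\tilde V(\xi+\phi)|\lesssim|\phi|(\rho+|\phi|)^5.$$

Bound one factor of $|\hat u|^2$ by its supremum, and integrate the other using the convolution formula. With $\theta'=(\theta_1,\theta_2)$, this yields

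$$\int\tilde V^2|\hat u|^2\lesssim\frac n\rho\cdot\frac{\rho^{10}}{n^2},\qquad\int|\theta'|^8|\hat u|^2\lesssim\frac n\rho\cdot\rho^8,\qquad\int|\hat u|^2\lesssim\frac n\rho .$$

Moreover, $\int\theta_3^{2j}|\hat g|^2\lesssim L^{1-2j}$ for $j=0,2,6$. The second bound in (19) therefore gives

$$E(w_l)\lesssim\frac{nL}\rho\Big(\frac{\rho^{10}}{n^2}+\frac{\rho^8}{L^4}+\frac1{L^{12}}\Big)\lesssim\frac{L\rho^9}n=D^3\rho^{12}\varepsilon^2. \tag{24}$$

*Correction on the window.* Put

$$w'=\alpha\sum_lc_lw_l,\qquad w''=(r-w')\prod_j\chi(y_j/D).$$

By (22) and (23), the sixth derivatives of $w''$ are $O(\varepsilon^7D^{-6})$. Its sixth differences obey the same bound and vanish outside $O(D^3)$ sites. By the first bound in (19), $E(w'')$ is at most a constant times the sum of the squares of these differences. Thus

$$E(w'')\lesssim D^3\varepsilon^{14}D^{-12}=D^3\rho^{12}\varepsilon^2. \tag{25}$$

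The sequence $w'+w''$ is supported in the domain and equals $r$ on $W$. So (3), (24), and (25) prove (21). **Q.E.D.**

### A.5 Proof of Proposition 2

Choose an invertible linear map $\ell$ of $\mathbb R^3$ and points $u_0,\dots,u_{18}\in\mathbb R^2$ such that $\ell(u_0,1)$ spans the first coordinate axis and the other vectors $\ell(u_j,1)$ span the eighteen lines. Homogenizing and using Lemma 2, we see that on polynomials of degree at most six in two variables, evaluation at $u_0$ is a fixed linear combination of the evaluations at $u_1,\dots,u_{18}$.

For small $\eta>0$, consider the symbol of bandwidth twelve

$$p_\eta(\theta)=F\big(\ell(\cos\theta_1,\cos\theta_2,\eta)\big).$$

Use $u=(\cos\theta_1,\cos\theta_2)$ as coordinates near $(\pi/2,\pi/2)$, and let $\|v\|_{H_D}\le1$. The symbols $p_\eta$ are uniformly bounded, so the coefficients of $v$ are bounded independently of $\eta$.

For $j\ge1$, the symbol vanishes at least quadratically at $\eta u_j$. Its reciprocal is not integrable there, so $\hat v(\eta u_j)=0$. Apply the linear relation above to the Taylor polynomial of degree six of $u\mapsto\hat v(\eta u)$. It gives $|\hat v(\eta u_0)|\le C_D\eta^7$.

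On the other hand, $p_\eta(\eta u_0)=\eta^{12}F(\ell(u_0,1))$, and the last factor is positive. Since $K_D$ and $p_\eta$ are continuous, $\gamma_D\le C_D'\eta^2$. Let $\eta\to0$. **Q.E.D.**
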